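# The Cubic Law of Greedy Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider GESPAR, the local search method of Shechtman, Beck and Eldar for recovering an $s$-sparse signal of length $n$ from its oversampled Fourier magnitude. Their simulations suggested that the number of measurements must grow like $s^3$. We prove a transition at this scale, with explicit constants, provided that the least-squares problem on each support is solved accurately. For the random signals of those simulations, polynomially many restarts reach the signal, with vanishing relative error, when $s\le1.7n^{1/3}$. When $2.3n^{1/3}\le s\le n^{1/3+c}$, for an absolute $c>0$, all but a fraction $\exp(-s^c)$ of the runs stay trapped at a single spike. Allowing $\omega s$ nonzero entries moves the transition to $s^3/n\in[12\omega-7,12\omega]$. Analogous results hold for binary signals.

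## I. Introduction

Phase retrieval asks for a signal given only the modulus of its Fourier transform. In one dimension there may be exponentially many solutions, and sparsity is a standard way of selecting one [4].

A widely used method for the sparse problem is GESPAR [1]. It draws a random support, fits the measurements on that support, and exchanges one index at a time while the fit improves. Its authors observed that the recoverable sparsity grows roughly like $n^{1/3}$, and that overestimating the sparsity improves recovery. Their convergence theorem concerns stationary points on a fixed support, and so addresses neither observation.

Later guarantees concern other algorithms. Combinatorial methods recover random signals of sparsity $o(n^{1/3})$ [2] and $O(n^{1/2-\epsilon})$ [3]. Uniqueness without repeated differences is studied in [5], and stability on a given random support in [6]. A transition for a different greedy method is derived in [7] under heuristic independence assumptions. The $n^{1/3}$ limit of GESPAR is quoted in [3] as an empirical fact. We are not aware of an earlier proof of either its success or its failure.

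In this paper we prove both. On a poor support, the best fit puts almost all the energy into one entry, much like the false "uranium atom" solutions familiar in crystallography. The swap rule then collects the largest autocorrelation values. These occur where two differences of the support coincide, and there are about $s^4/(12n)$ of them. If they fill the working support, the search is trapped. If they leave room for a fraction $\sqrt2-1$ of the signal energy, the spike gives way to the signal.

Since [3] succeeds throughout our failure range, the obstruction is specific to the search. Related gaps were proved for Markov chains in sparse tensor PCA [8], and an overlap gap for random quadratic measurements appears in [9]. Our lower bound, like the one for planted cliques in [10], holds from the algorithm's own initialization. Our counting arguments use the disjoint-solutions technique of [11], [12], and the potential in Appendix B follows the dimension counting of [13].

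Section II specifies the signals and the algorithm, and Section III states the theorems. Section IV describes the iterates, from which Section V derives the theorems. The supporting proofs are in the appendices.

## II. Problem Formulation

### A. Signals and Measurements

The support $S$ of the signal $\xi$ is a uniformly random $s$-subset of $\{0,\dots,n\}$ containing $0$ and $n$. This is the usual random support, conditioned on its extreme points and shifted. We treat two ensembles.

- **Signed.** The nonzero entries are independent and uniform on $[-\frac43,-1]\cup[1,\frac43]$. Up to scaling, this is the ensemble of [1]. Set $A=4/3$ and $\chi=12$.
- **Binary.** The nonzero entries equal $1$. Set $A=1$ and $\chi=6$.

We observe $y=|F\xi|^2$, where $F$ is the $N$-point DFT and $N\ge2n+1$. Let $g_m(x)=\sum_a x_ax_{a+m}$, and write $g=g(\xi)$, $E=\|\xi\|^2$ and
$$\rho=s^3/n .$$
For real $x$ supported in $\{0,\dots,n\}$, Parseval's identity expresses the objective as
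$$f(x)=\big\||Fx|^2-y\big\|^2=N\|g(x)-g\|^2 .$$
Let $h(x)$ be $g(x)$ with its zero lag set to zero. Let $G_{ab}=g_{a-b}$ for $a\ne b$, and $G_{aa}=0$. Then $f(x)/N=\|h(\xi)\|^2-\Phi(x)$, where
$$\Phi(x)=2x^TGx-\|h(x)\|^2-(\|x\|^2-E)^2. \tag{1}$$
A set used as a subscript denotes restriction, and $T'=T\setminus\{0\}$.

### B. The 2-opt Local Search

The support information of [1] consists of $J_1=\{0,n\}$ and $J_2=\{m\ge0:g_m\ne0\}$. In both ensembles, $J_2$ is almost surely the nonnegative part of $S-S$. Fix $\omega\ge1$. The case $\omega=1$ corresponds to known sparsity.

> **Algorithm 1** (one run of GESPAR)
>
> 1. Draw $T_0$ uniformly subject to $J_1\subseteq T_0\subseteq J_2$ and $|T_0|=\lfloor\omega s\rfloor$. Set $T=T_0$ and fit $x$ on $T$.
> 2. Let $i\in T\setminus J_1$ minimize $|x_i|$, and let $j\in J_2\setminus T$ maximize $|\partial_jf(x)|$.
> 3. Fit a vector on $(T\setminus\{i\})\cup\{j\}$. If it lowers $f$, accept it with its support and return to step 2. Otherwise stop.

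Ties are broken arbitrarily. GESPAR repeats such runs independently.

### C. The Inner Solver

We call the fitting procedure *admissible* if its output $x$ on $T$ satisfies $|\partial_af(x)|\le N/s$ for all $a\in T$, and if $f(x)$ is at most the value of $f$ at each of the following:

- the *spike start* $\sqrt E\,\big(e_0+(EI-G_{T'})^{-1}g_{T'}\big)$, when the inverse exists;
- the *spectral start* $\sqrt{(E+\lambda)/2}\;v$, where $\lambda$ is the largest eigenvalue of $G_T$ and $v$ is a corresponding unit eigenvector;
- after a swap, the *warm start* $x^{\rm old}-x^{\rm old}_ie_i+te_j$ with the best $t$.

Exact minimization on $T$ is admissible. So is gradient descent from the best of the three starts. The latter needs polynomially many steps, since $f/N$ and its Hessian are polynomially bounded in $s$ on a ball containing the initial sublevel set.

## III. The Cubic Law

"With high probability" (w.h.p.) means with probability tending to one as $s\to\infty$.

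**Theorem 1.** *Fix $\omega\ge1$. Suppose that $\rho\le12\omega-7$ in the signed ensemble, or $\rho\le6\omega-5/2$ in the binary ensemble. There is a constant $C$ such that, w.h.p. over the signal, the following holds for every admissible solver. With probability at least $s^{-C}$ over $T_0$, the run reaches within $Cs^2$ swaps an iterate $x$ with*
$$\|x-\zeta\|=o(\|\xi\|),\qquad f(x)=o(f(0)),$$
*where $\zeta$ is a shift of $\pm\xi$ with $\zeta_0\neq0$. One further correlation gives the exact support:*
$$\max_{j\ne0}\Big|\frac1E\sum_{a>0}G_{ja}x_a-\zeta_j\Big|=o(1). \tag{2}$$

**Theorem 2.** *There is an absolute constant $\eta>0$ with the following property. Fix $\omega\ge1$ and $\varepsilon>0$, and suppose that $\chi\omega+\varepsilon\le\rho\le s^\eta$. Then, w.h.p. over the signal, the following holds for every admissible solver. With probability at least $1-\exp(-s^\eta)$ over $T_0$, every iterate satisfies*
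$$x_0^2=(1+o(1))E,\qquad\|x-x_0e_0\|=O(1),\qquad f(x)=\big(\tfrac12+o(1)\big)f(0).$$
*In particular, its normalized correlation with every shift or mirror image of $\xi$ is $O(s^{-1/2})$.*

The gap between the two bounds on $\rho$ does not depend on $\omega$, so their ratio tends to one as $\omega$ grows.

Note that the theorems concern the unweighted objective and admissible solvers. The implementation in [1] uses random weights and at most 100 Gauss–Newton steps from a random point. We do not claim that this implementation is admissible.

## IV. Structure of the Iterates

### A. The Indices That Can Be Visited

Set $\Delta=\lceil\log s/\log\log s\rceil$ in the setting of Theorem 1, and $\Delta=\lceil s^{5\eta}\rceil$ in that of Theorem 2. Implied constants may depend on $\omega$.

A lag $m>0$ is a *collision* if it has at least two representations as a difference of points of $S$. It is *heavy* if $|g_m|>A^2$. Denote these sets by $\Lambda$ and $\Lambda^*$, so that $\Lambda^*\subseteq\Lambda$.

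Next we fix an *anchor* $u\in S$. In the signed case of Theorem 1, it is the point of largest magnitude among the $\lceil s/\sqrt\Delta\rceil$ leftmost points of $S$. Otherwise $u=0$. Put $\zeta_j=\pm\xi_{u+j}$, with the sign chosen so that $\zeta_0>0$.

The indices in $Z=\{j>0:\zeta_j\ne0\}$ are called *true*, and the other positive indices *false*. A true index is *regular* if it is not a collision, in which case $g_j=\zeta_0\zeta_j$.

Let $R$ be a uniformly random subset of $J_2\setminus(Z\cup J_1)$ of a prescribed size at most $\omega s$, and define
$$\Omega=J_1\cup Z\cup\Lambda^*\cup R .$$

**Lemma 1.** *W.h.p. the signal is such that (a) holds, and (b)–(e) hold with probability at least $1-e^{-\Delta}$ over $R$.*

*(a) Every nonzero lag has $O(1)$ representations in $S-S$, and $|Z\cap\Lambda|=O(\Delta)$. Moreover, $|\Lambda|=O((1+\rho)s)$ and $|\Lambda^*|=\rho s/\chi+o((1+\rho)s)$.*

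*(b) $|R\cap\Lambda|=O(\Delta)$.*

*(c) For each $j\ne0$, we have $G_{ja}=\zeta_j\zeta_a$ for all but $O(\Delta)$ elements $a\in\Omega$.*

*(d) Each $j>0$ has $O(\Delta)$ representations $a\pm b$ with $a,b\in\Omega$.*

*(e) Each $j>0$ has $O(\Delta^3)$ representations $a+b-c$ with $a,b,c\in\Omega$ and $c\notin\{a,b\}$.*

*Proof:* See Appendix A.

It follows that $|J_2|\asymp s^2$, that $G$ has bounded entries, and that $\|h(\xi)\|^2=(1+o(1))E^2$. Also, $|g_a|\ge1$ for all but $O(\Delta)$ elements $a\in\Omega$.

The next lemma says that a vector on $\Omega$ with nearly constant Fourier magnitude has at most one large entry.

**Lemma 2.** *There is an absolute $\gamma\in(0,1/60]$ such that, in the setting of Theorem 1, the following holds w.h.p. over the signal and $R$. If $x$ is supported on $\Omega$, $\|x\|^2\le4s$ and $\|h(x)\|\le s^{0.9}$, then at most one entry of $x$ exceeds $s^{1/2-\gamma}$ in magnitude.*

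*Proof:* See Appendix B.

### B. The Output of the Inner Solver

For $x$ supported on $\Omega$, define $r=-\nabla f(x)/(4N)=\nabla\Phi(x)/4$ and
$$\sigma=\sum_{a>0}\zeta_ax_a,\quad\kappa=2\|x\|^2-E,\quad M=\max_{a>0}|x_a|,\quad P_j=g_jx_0+\zeta_j\sigma .$$
Differentiation gives
$$r_j=(Gx)_j-\kappa x_j+x_j^3-\sum_{\substack{a+b-c=j\\ c\notin\{a,b\}}}x_ax_bx_c .$$
For $j>0$, each term of the sum contains $x_0$ at most once. Lemma 1(c)–(e) therefore yields
$$r_j=P_j-\kappa x_j+O\big(\Delta M+\Delta|x_0|M^2+\Delta^3M^3\big),\qquad j>0. \tag{3}$$
For a support $T$, put $K=T\cap Z$, $\theta=\|\zeta_K\|^2/E$ and $\psi=(1+\theta)^2/2-1$. The quantity $\psi$ changes sign at $\theta=\sqrt2-1$.

**Proposition 1.** *Assume the conclusions of Lemma 1. In the setting of Theorem 1, assume also the conclusion of Lemma 2 and $\zeta_0=A-o(1)$. In the setting of Theorem 2, assume $|K|=O(\Delta)$. Let $0\in T\subseteq\Omega$ and $|T|=\lfloor\omega s\rfloor$. Then, uniformly in $T$, every admissible output is of one of two types.*

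- ***Spike:*** *$\theta\le\sqrt2-1+o(1)$, $x_0^2=(1+o(1))E$, $M=O(s^{-1/2})$, and $0<\Phi(x)=O(s)$.*
- ***Flat:*** *$\theta\ge0.4$, $\kappa=(\theta+o(1))E$, $\sigma^2=\big(\theta(1+\theta)/2+o(1)\big)E^2$, $M=O(1)$, and $\Phi(x)\ge(\psi-o(1))E^2$.*

*Proof:* See Appendix C.

## V. Analysis of the Swaps

### A. Proof of Theorem 2

Extend $T_0\setminus(Z\cup J_1)$ at random to a uniform set $R$ of size $\lfloor\omega s\rfloor$. Since $|J_2|\asymp s^2$, we have $\Pr(|T_0\cap Z|>k)\le O(1)^k/k!$. Thus, outside an event of probability $2e^{-\Delta}$, the conclusions of Lemma 1 hold and $|T_0\cap Z|=O(\Delta)$.

We show by induction that $T\subseteq T_0\cup\Lambda^*$. For such $T$ we have $|K|=O(\Delta)$, so the iterate is a spike and $\sigma=O(\Delta/\sqrt s)$. By (3),
$$r_j=x_0(g_j+o(1)),\qquad j\in J_2\setminus T .$$
Appendix A shows that all but $O(\Delta)$ heavy lags have $|g_m|\ge2$. By Lemma 1(a), there are more than $\omega s$ such lags, so one lies outside $T$. The entering index therefore has $|g_j|\ge2-o(1)>A^2$ and is heavy.

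Every iterate is thus a spike. The value of $f$ follows from $\Phi=O(s)$ and $f(0)=(2+o(1))NE^2$. ∎

### B. Proof of Theorem 1

*Amplitudes.* In the signed ensemble, w.h.p. $E=(37/27+o(1))s$ and $\zeta_0\ge A-\Delta/s$. The $s-o(s)$ points not used in choosing the anchor lie to its right and have independent uniform magnitudes. By the law of large numbers for uniform spacings, w.h.p. the $\ell$th largest of them is at least
$$A-(1+o(1))\ell/(3s), \tag{4}$$
uniformly in $\ell\ge\Delta$. In the binary ensemble $E=s$, and the other bounds are trivial.

*A favorable start.* Let $\delta=0$ in the binary case, and let $\delta\in(0,0.01]$ be a small constant in the signed case. Let $k_0=C_1\Delta$ for a large integer $C_1$. The implied constants in Lemma 1 and Proposition 1 do not depend on $C_1$.

Consider the event that $T_0\setminus J_1$ contains exactly $k_0$ true indices, all regular and with $|\zeta_j|\ge A-\delta/4$. There are at least $cs$ eligible indices among $|J_2|\asymp s^2$, so this event has probability at least
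$$\binom{\lfloor\omega s\rfloor-2}{k_0}\Big(\frac{c'}s\Big)^{k_0}\big(1-O(1/s)\big)^{\omega s}\ge\Big(\frac{c''}{k_0}\Big)^{k_0}=s^{-O(1)} .$$
Conditionally on it, the remaining indices form a uniform set $R$.

In the signed case, w.h.p. only $O(\delta^2s^2)$ lags satisfy $A^2-\delta<|g_m|\le A^2$. Indeed, such a lag is a collision or comes from two magnitudes above $A-\delta$. In the binary case there are none. By Markov's inequality, w.h.p. over the signal there is probability at least $1/2$ that $R$ contains at most $\delta s$ such lags and satisfies Lemmas 1 and 2. Fix such a start.

We show that, while $Z\not\subseteq T$, each swap is accepted and preserves three properties:

1. $T\subseteq\Omega$.
2. No regular true index has left $T$. In particular, $\theta\ge k_0/E$.
3. Every regular true $a\in T$ has $|\zeta_a|\ge A(1-\theta)-\delta/4$.

By property 2, $\theta$ never falls more than $O(\Delta/s)$ below an earlier value. For property 3, which is trivial in the binary case, it therefore suffices to check that $|\zeta_a|\ge A(1-\theta)-o(1)$ when $a$ enters.

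*Swaps from a spike.* Here $\kappa=(1+o(1))E$, and the error in (3) is $O(\Delta/\sqrt s)$. Define the score $p_a=|P_a/x_0|$. Up to $O(\Delta/s)$, the entering index $j$ maximizes the score and the leaving index $i$ minimizes it. A false index has score $|g_a|$.

Multiplying (3) by $\zeta_a$ and summing over $a\in K$ gives
$$(\kappa-\theta E)\,\sigma/x_0=\zeta_0\theta E+O(\Delta).$$
A regular true index therefore has score
$$p_a=|\zeta_a|\,A\Big(1+(1+o(1))\frac{\theta}{1-\theta}\Big)+O(\Delta/s). \tag{5}$$

Since $|K|\le\theta E\le0.6s$, we may apply (4) with $\ell=|K|+O(\Delta)$. It provides a regular true index outside $T$ of magnitude at least $A(1-\theta/2)-O(\Delta/s)$. For large $C_1$, (5) now gives
$$p_j\ge A^2+\theta/4 .$$
Hence $j$ is true or heavy, which preserves property 1. If $j$ is regular and true, (5) also gives $|\zeta_j|\ge A(1-\theta)-o(1)$, as required for property 3.

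Next, $T\setminus J_1$ contains a false index with $|g_a|\le A^2-\delta$. Otherwise $|K|\ge(\omega-\rho/\chi-\delta-o(1))s$. This would give $\theta\ge\frac{27}{37}(\frac7{12}-0.01)-o(1)$ in the signed case and $\theta\ge\frac5{12}-o(1)$ in the binary case. Both constants exceed $\sqrt2-1$, which is impossible for a spike. Therefore
$$p_i\le A^2-\delta+O(\Delta/s).$$
By (5) and property 3, regular true indices in $T$ have score at least $A^2-2\delta/3-o(1)$ in the signed case, and at least $1+\theta/2$ in the binary case. None of them leaves.

*Swaps from a flat iterate.* The error in (3) is $O(\Delta\sqrt s)$. True indices have $|P_a|\asymp s$, and false ones have $|P_a|=O(\sqrt s)$. Since $Z\not\subseteq T$ and $|Z\cup J_1|\le s\le|T|$, the set $T\setminus J_1$ contains a false index. Thus a true index enters and a false one leaves. Property 3 holds because $A(1-\theta)<1$.

*Acceptance.* Let $\epsilon$ be $\Delta/\sqrt s$ in the spike case and $\Delta\sqrt s$ in the flat case. Put $d=-x_ie_i+(P_j/\kappa)e_j$. Along the segment from $x$ to $x+d$, the entry $x_0$ is fixed and the bound on $M$ persists. The changes in $\sigma$ and $\kappa$ affect (3) by $O(\epsilon)$. Using $\kappa x_i=P_i+O(\epsilon)$, we obtain
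$$\Phi(x+d)-\Phi(x)=4\int_0^1\langle r(x+td),d\rangle\,dt=\frac2\kappa\big(P_j^2-P_i^2+O(\epsilon|P_j|)\big).$$
For large $C_1$, this is at least $c\theta\ge c'/s$ in the spike case, and at least $cs$ in the flat case. The solver does at least as well as the warm start, so the swap is accepted.

*Termination.* We have $0<\Phi=O(s)$ at spikes and $\Phi=O(s^2)$ always. Hence $Z\subseteq T$ after $O(s^2)$ swaps. Then $\theta=1-o(1)$, so the iterate is flat, with
$$\|x\|^2=(1+o(1))E,\qquad|\sigma|=(1+o(1))E,\qquad\Phi\ge(1-o(1))E^2.$$
After replacing $\zeta$ by $-\zeta$ if necessary, these imply the first two assertions. Lemma 1(c) gives (2). ∎

## VI. Conclusion

We showed that GESPAR with accurate inner solutions has a transition at $s^3\asymp n$, and that enlarging the working support moves it. Both effects come from heavy lags competing with the signal for places in the support.

Two questions remain open here. The first is the behavior between the constants of Theorems 1 and 2. The second is the extension of Theorem 2 beyond $\rho\le s^\eta$.

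## Appendix A: Proof of Lemma 1

*Linear systems.* Call the points of $S\setminus\{0,n\}$ interior. Any $v$ given distinct integers are all interior points with probability at most $(s/n)^v$. A system of rank $r$ in $v$ unknowns therefore has on average at most
$$\mu=s^vn^{-r}=s^{v-3r}\rho^r \tag{6}$$
solutions in distinct interior points. Likewise, it has on average at most $\mu^k$ ordered $k$-tuples of disjoint solutions. So $k$ disjoint solutions exist with probability at most $\mu^k/k!$.

If $\mu=O(\rho(1+\rho)^3)$, some $k=O(\Delta)$ makes this probability less than $e^{-3\Delta}n^{-3}$. If $\mu=O(\rho(1+\rho)/s)$, a constant $k$ makes it $o(n^{-2})$. For small $\rho$, both statements use $n=s^3/\rho$.

**Claim.** *Fix an integer matrix with at most two rows and six columns, none zero and no three parallel, or a single row of three nonzero entries. W.h.p., for every right-hand side, the number of solutions in distinct interior points is $O(1)$ if $v<3r$ and $O(\Delta)$ if $v=3r$.*

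Every nonempty proper set of columns has size less than three times its rank. By induction on $v$, each point therefore lies in $O(1)$ solutions. Every solution meets a maximal disjoint family. The preceding estimates bound the size of such a family for all $O(n^2)$ right-hand sides, which proves the Claim.

We apply it after merging equal unknowns and moving endpoints to the right-hand side. It gives the following facts.

- Every nonzero integer has $O(1)$ representations $t_1\pm t_2$ in $S$.
- Every integer has $O(\Delta)$ representations $t_1+t_2-t_3$ with $t_3\notin\{t_1,t_2\}$. Hence each point takes part in $O(\Delta)$ collisions, and $|Z\cap\Lambda|=O(\Delta)$.
- All but $O(\Delta)$ collisions are *simple*: they have exactly two representations, on four distinct interior points. Here we use the systems $t_1+t_2=2t_3$ and $t_1-t_2=t_3-t_4=t_5-t_6$.

*Number of collisions.* Generate the interior points independently and uniformly, which yields distinct points w.h.p. There are $(1+o(1))s^4/2$ unordered pairs of disjoint ordered pairs of points. Each has a common positive difference with probability $(1+o(1))/(3n)$.

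The number of such coincidences has mean $(1+o(1))\rho s/6$. Its variance is $O(s^7/n^2+s^4/n)=O(\rho^2s+\rho s)$, by considering overlapping and identical quadruples. In the signed ensemble, requiring the two products to have equal signs halves the mean and preserves the variance bound.

A simple collision has $|g_m|\ge2$ if the signs agree, and $|g_m|\le7/9$ otherwise. Chebyshev's inequality completes (a).

*Translates of the difference set.* Put $D=S-S$. We show that w.h.p., for all $j\ne0$,
$$|\Lambda\cap(D+j)|=O(\Delta),\qquad|D\cap(D+j)|=O((1+\rho)s). \tag{7}$$

For the first bound, take a simple collision $a=t_1-t_2=t_3-t_4$ with $a-j=t_5-t_6\ne0$. If $t_5\in\{t_1,t_3\}$ or $t_6\in\{t_2,t_4\}$, then one of $t_1,\dots,t_4$ occurs in a representation of $j$. This leaves $O(\Delta)$ choices of $a$. Otherwise apply the Claim to
$$t_1-t_2-t_3+t_4=0,\qquad t_1-t_2-t_5+t_6=j .$$
After merging, the columns of $t_1,t_2$ have slope $1$ or $2$, those of $t_3,t_4$ have slope $0$ or $-1$, and any remaining columns are vertical. No three are parallel.

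For the second bound, count solutions of $t_1-t_2-t_3+t_4=j$. Those with a repeated point or an endpoint number $O(s)$. Each remaining solution meets $O(\Delta)$ others. If there are at least $4(1+\rho)s$ of them, there are at least $(2(1+\rho)s)^k$ ordered disjoint $k$-tuples for $k=\lfloor\sqrt s\rfloor$. By (6), this has probability at most $(\rho/(2+2\rho))^k=o(1/n)$. This proves (7).

*Parts (b)–(d).* Given a signal satisfying (a), any $k$ distinct integers all lie in $R$ with probability at most $(C/s)^k$. A set of size $O((1+\rho)s)$ therefore contains $k$ elements of $R$ with probability at most $(C'(1+\rho))^k/k!$.

Apply this to $\Lambda$, to the $O(s^4)$ nonempty sets $D\cap(D+j)$ with $j\ne0$, and to the sets $\{|t-t'|:t'\in S\}$ with $t\in S$. With probability at least $1-e^{-3\Delta}$, each contains $O(\Delta)$ elements of $R$. In particular, (b) holds and
$$|(\Omega\setminus Z)\cap(D+j)|=O(\Delta),\qquad j\ne0 .$$
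Since $\Omega\subseteq D=-D$, this proves (c) and (d) whenever an element outside $Z$ is involved. For two elements of $Z$, (d) follows from the bound on $t_1\pm t_2$. If $a\in Z\setminus\{j\}$ and $G_{ja}\ne\zeta_j\zeta_a$, then $u+j=(u+a)+t_2-t_3$ with $t_3\notin\{u+a,t_2\}$. This completes (c).

*Part (e).* Assign to each $a\in\Omega$ a *witness* in $S$:

- the point $u+a$, if $a\in Z\cup\{0\}$;
- otherwise, the points of two representations of $a$, together with their equation, if $a\in\Lambda$;
- otherwise, the two points of its unique representation.

Each point lies in $O(\Delta)$ witnesses. By (d), it is involved in $O(\Delta^2)$ of the triples counted in (e). It therefore suffices to bound by $O(\Delta)$ the size of a family of triples that avoid the endpoints and use disjoint sets of points.

Fix integers $j,u$, the types of the three witnesses, and the coincidences among their points. Add the distinct witnesses one at a time. A single point multiplies the bound (6) by at most $s$. A pair from $R$ contributes at most $s^2\cdot C/s$. A collision contributes at most $\max(1,s^4/n)$, since a new point makes its equation independent of the earlier ones.

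The witness equations hold when all unknowns equal $u$, whereas $a+b-c=j$ does not. The latter equation therefore raises the rank or makes the system inconsistent. Summing over the boundedly many patterns gives
$$\mu=O\big((1+\rho)^3s^3/n\big)=O(\rho(1+\rho)^3).$$
Disjoint triples use distinct elements of $R$, so the bound $\mu^k/k!$ still applies. A union bound over $j,u$, followed by Markov's inequality over the signal, completes the proof. ∎

## Appendix B: Proof of Lemma 2

A *tower* of height $q$ is a chain $B_0\subseteq\dots\subseteq B_q\subseteq\Omega$ with $|B_0|\ge2$ and the following property. For $i<q$ and distinct $a,b\in B_i$, there is $d\ne0$ with $a+d,\,b+d\in B_{i+1}$. We show that, for an absolute $q$, w.h.p. no tower exists.

This implies the lemma with $\gamma=3^{-q}/20$. Indeed, let $B_i=\{a:|x_a|\ge s^{1/2-3^i\gamma}\}$. For distinct $a,b\in B_i$ with $i<q$, the product $|x_ax_b|$ exceeds $2|h_{a-b}(x)|$. By Lemma 1(d), another pair with the same difference has product at least $c|x_ax_b|/\Delta$ in magnitude. Since $\|x\|_\infty\le2\sqrt s$, both its members lie in $B_{i+1}$. Hence $|B_0|\le1$.

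*A potential.* For $\{0,n\}\subseteq U\subseteq S$, define the *value* of $z\in\mathbb R^U$ as $\sum_tz_tt$. Let $\mathcal R(U)$ be the span of the integer vectors of value zero with $\|z\|_1\le8$. Put
$$e(U)=|U|+1-3\dim\mathcal R(U)-|R\cap(U-U)| .$$
The set $U$ has $|U|-2$ interior points, which satisfy $\dim\mathcal R(U)-1$ independent equations. Each required element of $R$ costs a factor $O(1/s)$, and $\rho$ is bounded. By (6), for each fixed $k$, w.h.p.
$$e(U)\ge0\quad\text{whenever }|U|\le k. \tag{8}$$

Adding a witness raises $e$ by at most $1$. If the witness meets $U$, it does not raise $e$. In that case $e$ stays unchanged only if the witness adds no point, adds one point and no relation, or adds three points and only its own relation. Call these additions *neutral*.

*An embedding.* Call an integer vector *short* if $\|z\|_1\le4$. A $\delta$-embedding of $U$ is a linear map $\phi$ from $\mathbb R^U$ to a Euclidean space with three properties: it vanishes on $\mathcal R(U)$, it satisfies $\|\phi(e_t)\|\le1$, and $\|\phi(z)\|\ge\delta$ for every short $z$ of nonzero value.

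The orthogonal projection onto $\mathcal R(U)^\perp$ is a $\delta$-embedding. Here $\delta\in(0,2/3]$ can be chosen to depend only on $|U|$, because there are finitely many possible spaces $\mathcal R(U)$.

A $\delta$-embedding extends over a neutral addition with the same $\delta$. A single new point is sent to a new orthogonal unit vector. For three new points, write their relation as $t=\sum_i\epsilon_it_i$ with $t\in U$ and $\epsilon_i=\pm1$, and set
$$\epsilon_i\phi(e_{t_i})=\phi(e_t)/3+f_i .$$
Here $f_1,f_2,f_3$ have length $2/3$, sum to zero, and lie in a new orthogonal plane. An integer combination $\sum_ic_if_i$ has length at least $2/3$ unless $c_1=c_2=c_3$. In that case the short vector reduces to a short vector on $U$ with the same value and image.

*Climbing the tower.* Start with distinct $a,b\in B_0$. Let $U$ consist of $0,n,u$ and the witnesses of $a,b$, so that $|U|\le11$ and $e(U)\le3$. At each step, take $a'=a+d$ and $b'=b+d$ from the next level and add their witnesses. Begin with one that meets $U$, if there is one.

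Suppose that some new witness is not linked to $U$, either directly or through the other witness. Let $W$ be the union of the unlinked witnesses. The functional $z\mapsto\sum_{t\in W}z_t(t-u)$ vanishes on $\mathcal R(U)$ and on the witness relations. On the relation $a'-b'-a+b=0$ it equals $a'$, $-b'$ or $a'-b'$. This is nonzero, since $a\ne b$ and the witness of $0$ lies in $U$. We gain an additional independent relation, and $e$ changes by at most $2-3=-1$.

Thus every step either lowers $e$ or consists of two neutral additions. When $e$ drops, keep the pair $(a,b)$ and choose a new embedding by projection.

In a neutral step, extend the embedding. Short vectors of equal value have equal images, so $\phi$ is well defined on their values, and
$$\|\phi(a'-b)\|^2+\|\phi(a-b')\|^2=2\|\phi(a-b)\|^2+2\|\phi(d)\|^2 .$$
Replace $(a,b)$ by whichever of $(a',b)$ and $(a,b')$ has the larger distance. Its members are distinct, and the squared distance grows by at least $\delta^2$. Since it never exceeds $16$, there are at most $16/\delta^2$ consecutive neutral steps.

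Each step adds at most eight points. Four drops therefore occur within an absolute number $q$ of steps, contradicting (8) with $k=11+8q$. ∎

## Appendix C: Proof of Proposition 1

Put $\beta=\gamma/4$ and $\epsilon=s^{-\beta/2}$. The notation $\tilde O$ hides a power of $\Delta$ whose exponent is absolute and independent of $\eta$. We choose $\eta$ last, so that every such factor is at most $s^{\beta/20}$.

Call distinct positive $a,b\in\Omega$ *neighbors* if $G_{ab}\ne\zeta_a\zeta_b$, or if both occur in a relation $a_1+a_2=a_3+a_4$ in $\Omega$ with $\{a_1,a_2\}\ne\{a_3,a_4\}$. Each element has $\tilde O(1)$ neighbors. The difference of two non-neighbors has a unique representation in $\Omega-\Omega$. For $j\in\Omega$, the maximum $M$ in (3) may be restricted to $j$ and its neighbors.

Lemma 1(c), and Lemma 1(d) with Cauchy–Schwarz, give
$$\|G_{T'}-\zeta_K\zeta_K^T\|=O(\Delta),\qquad\|g(w)\|=O(\sqrt\Delta)\|w\|^2 \tag{9}$$
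for $w$ supported on $\Omega$. Also $\|g_{T'}\|^2\asymp s$.

**Step 1: the starting vectors.** For $\theta\le1/2$, let $H=EI-\zeta_K\zeta_K^T$ on $T'$, and write $\|p\|_*^2=p^THp^{\,\prime}$ with $p'=H^{-1}H^{-1}p$; that is, $\|p\|_*^2=p^TH^{-1}p$. The spike start is $\sqrt E\,e_0+w$ with $\|w\|=O(1)$. Since $w$ lives on positive indices, (9) gives $\|h\|^2=2E\|w\|^2+\tilde O(\sqrt s)$ for this vector. Substitution in (1) yields
$$\Phi(x)\ge2E\|g_{T'}\|_*^2-\tilde O(\sqrt s),\qquad\|g_{T'}\|_*\asymp1. \tag{10}$$

For $\theta\ge1/3$, the matrix $G_T$ is within $O(\sqrt s)$ of $\zeta_K\zeta_K^T$, whose spectral gap is $\theta E$. Up to sign, the spectral start is therefore within distance $O(1)$ of
$$z=\sqrt{(1+\theta)E/2}\;\zeta_K/\|\zeta_K\| .$$
Lemma 1(e) gives $\|g(z)\|^2=2\|z\|^4+\tilde O(s)$. The function $\|g(\cdot)\|^{1/2}$ is a norm, being the $L_4$ norm of the Fourier transform, so (9) controls the perturbation. Thus $\Phi(x)\ge\psi E^2-\tilde O(s^{3/2})$.

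In all cases $\Phi(x)>0$ and $\Phi(x)\ge\max(\psi,0)E^2-\tilde O(s^{3/2})$. Since $\|G_T\|=O(s)$, (1) also gives $\|x\|^2=O(s)$.

**Step 2: the dichotomy.** Let $\tau=s^{1/2-\beta}$ and $B=\{0\}\cup\{a:|x_a|>\tau\}$, so that $|B|=O(s^{2\beta})$. Write $v=x_B$, $w=x-v$ and $h=h(x)$.

The lags of positive non-neighbors, not both in $B$, contribute at least
$$2(\|v\|^2-x_0^2)\|w\|^2+\|w\|^4-\tilde O(s\tau^2)$$
to $\|h\|^2$. The lags $\pm b$ with $b\in T\setminus B$ are distinct from these. For them, $h_b-x_0x_b$ is a sum of products over neighbors, so $\sum_b|h_b-x_0x_b|=\tilde O(s)$. They contribute at least $2x_0^2\|w\|^2-\tilde O(s^{3/2}\tau)$. Hence
$$\|h\|^2\ge2\|v\|^2\|w\|^2+\|w\|^4-O(\epsilon s^2).$$

Put $V=\|v\|^2/E$, $W=\|w\|^2/E$, $Y=V+W$ and $t=W/Y$. By (9), $x^TGx=\sigma^2+O(s^{3/2})$. By Cauchy–Schwarz, $\sigma^2/E^2\le\theta W+O(\epsilon)$. Rearranging (1) and using Step 1, we obtain
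$$\max(\psi,0)-t\psi+(1-t)(Y-1)^2+2t\Big(Y-\frac{1+\theta}2\Big)^2+VW+2\Big(\theta W-\frac{\sigma^2}{E^2}\Big)\le O(\epsilon).$$
The last term is at least $-O(\epsilon)$. The difference $\max(\psi,0)-t\psi$ and the other terms are nonnegative.

Suppose that $t\ge1/2$. Then $\psi\ge-O(\epsilon)$, $Y=(1+\theta)/2+o(1)$, $V=O(\epsilon)$ and $\sigma^2/E^2=\theta Y+o(1)$. Moreover, $\|x\|_\infty^2=O(\epsilon s)$. At an index attaining $M$, (3) reads $\kappa M\le O(s)+o(s)M$. Hence $M=O(1)$ and $x$ is flat.

From now on let $t<1/2$. Then $\theta\le\sqrt2-1+o(1)$, and each of $\kappa$, $\|v\|^2$ and $\|x\|^2$ equals $(1+O(\sqrt\epsilon))E$.

**Step 3: most entries are small.** Let $B_\ell$ consist of $B$ and the elements of $T'$ within $\ell$ neighbor steps of $B\setminus\{0\}$. Let $M_\ell$ be the largest $|x_a|$ outside $B_\ell$, and put $\Pi=\sqrt s+|\sigma|$. The local form of (3) gives
$$|x_j-P_j/\kappa|\le\epsilon M_\ell+O(s^{-2}),\qquad j\in T\setminus B_{\ell+1}.$$
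Since $P_j=O(\Pi)$, we have $M_\ell=O(\Pi/s)$ for $\ell=\lceil2/\beta\rceil$. Replace $B$ by $B_{\ell+1}$ and redefine $v,w$. Now $|B|=\tilde O(s^{2\beta})$, and $x_j=P_j/\kappa+o(\Pi/s)$ on $T\setminus B$.

Multiplying by $\zeta_j$ and summing gives
$$|\sigma|\le|\langle\zeta_K,v\rangle|+O(\sqrt s)+(\theta+o(1))|\sigma|. \tag{11}$$
The first term is $O(\sqrt{s|B|})$. Therefore $\Pi=\tilde O(s^{1/2+\beta})$, $\|w\|_\infty=\tilde O(s^{\beta-1/2})$ and $\|w\|=\tilde O(s^\beta)$.

**Step 4: an upper bound on $\Phi$.** Call a nonzero lag exceptional if it lies in $B-B$, or equals $\pm(a-b)$ for some $b\in B\setminus\{0\}$ and a neighbor $a$ of $b$. There are $\tilde O(s^{4\beta})$ exceptional lags. Each contributes at most $g_m^2=O(1)$ to the bound
$$\Phi(x)\le\sum_{m\ne0}(2g_mh_m-h_m^2).$$

At every other lag, $h_m$ equals $h_m(w)$ plus at most one product $v_bw_a$. Only $\tilde O(s^{4\beta})$ such products fall on exceptional lags, and each is $\tilde O(s^\beta)$. Also $\|h(w)\|=\tilde O(s^{2\beta})$ by (9). Consequently,
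$$\Phi(x)\le4v^TGw+2w^TGw-2\|v\|^2\|w\|^2+\tilde O(s^{1/2+3\beta}).$$

Set $p=x_0g_{T'}+\langle\zeta_K,v\rangle\zeta_K$. By (9), the right side is at most $4\langle p,w\rangle-2(1-O(\sqrt\epsilon))w^THw$, up to the same error. Maximizing over $w$ and comparing with (10) gives
$$\sqrt E\,\|g_{T'}\|_*\le(1+O(\sqrt\epsilon))\|p\|_* . \tag{12}$$

**Step 5: the spike is at the origin.** In the setting of Theorem 2, the second term of $p$ has $\|\cdot\|_*$-norm $\tilde O(1)$. Then (12) gives $x_0^2\ge(1-O(\sqrt\epsilon))E$, and hence $M=O(s^{1/2-\beta/8})$.

In the setting of Theorem 1, positivity of $\Phi$ and Step 3 give $\|h\|^2\le2x^TGx=O(s^{3/2})$. By Lemma 2, all entries but the largest are at most $s^{1/2-\gamma}$ in magnitude. Suppose that the largest is not $x_0$. Then $x_0=o(\sqrt s)$ and
$$|\langle\zeta_K,v\rangle|\le A\big(\|x\|+|B|s^{1/2-\gamma}\big)=(A+o(1))\sqrt E .$$
Thus (12) gives $\|g_{T'}\|_*\le A\|\zeta_K\|_*+o(1)$. On the other hand, $g_a=\zeta_0\zeta_a$ for all but $O(\Delta)$ elements of $K$, so
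$$\|g_{T'}\|_*^2=A^2\|\zeta_K\|_*^2+\|g_{T'\setminus K}\|^2/E+o(1).$$
Since $|K|\le\theta E\le3s/4$, the middle term is bounded away from zero. This contradiction shows that $M\le s^{1/2-\gamma}$.

In both settings the error in (3) is now $o(s)M$ for every $j\in T'$. It follows that $M=O(\Pi/s)$, and that (11) holds without its first term. Hence $\sigma=O(\sqrt s)$ and $M=O(s^{-1/2})$. Finally, $x_0^2=\|x\|^2-O(1)=(1+o(1))E$ and $\Phi(x)\le2x^TGx=O(s)$, so $x$ is a spike. ∎
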